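\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amsthm,amssymb,enumitem,booktabs}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\cor}{cor}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\title{Which isotropic kernels are neural network kernels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
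On the unit sphere of $\ell^2$, every continuous isotropic kernel is the
covariance (NNGP kernel) of an infinitely wide network with one hidden layer.
Benning and Sch\"olpple asked whether networks still realize every isotropic
kernel when the norm of the input varies. We show that for a generic kernel this
fails, even approximately and at unbounded depth: the NNGP kernels and neural
tangent kernels (NTKs) of all feed-forward networks, with arbitrary activations
in every layer, form a nowhere dense set. We describe the closure of the NNGP
kernels by branching processes. On a dense class of kernels we decide
approximability by an explicit rank condition.

\noindent Skip connections remove the obstruction for the NTK, but not for the
NNGP kernel. Every continuous isotropic kernel on $\ell^2$ is a limit, uniformly
on bounded sets, of NTKs of residual networks. It is also such a limit of sums
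of feed-forward NNGP kernels.
\smallskip

\noindent\textbf{Keywords}: isotropic kernels, non-stationary, neural tangent
kernel, residual networks, branching processes

\noindent\textbf{2020 MSC}: 42A82, 60G15, 60J80, 68T07
\end{abstract}

\section{Introduction}

Let $\PD$ be the cone of continuous, real-valued, positive definite kernels on
$\ell^2$ that are \emph{isotropic}, meaning invariant under linear isometries.
For $x,y\in\ell^2$ we always write
\[
  r=\norm x,\qquad s=\norm y,\qquad \rho=\frac{\scp xy}{rs},
\]
with $\rho:=1$ if both vectors vanish and $\rho:=0$ if exactly one does.
Building on \cite{Sch42,GM}, Benning and Sch\"olpple \cite{BS} showed that each
$K\in\PD$ has a unique expansion
\begin{equation}\label{eq:expansion}
  K(x,y)=\sum_{n=0}^\infty\alpha_n(r,s)\,\rho^n
\end{equation}
with positive definite \emph{radial kernels} $\alpha_n$ on $[0,\infty)$. One of
their motivations was that infinitely wide networks have isotropic kernels. They
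raised the converse question \cite[Section~4.2]{BS}: is every isotropic kernel
on $\ell^2$ an NNGP kernel? Put differently, is rotation invariance the only
constraint that a wide network places on its kernel? We answer this for the
following architectures.

\begin{definition}[Networks and their kernels]\label{def:net}
A \emph{residual network} of depth $L\ge2$ and width $n$ maps $x$ to the scalar
$z^{(L)}$, where $z^{(1)}=W^{(1)}x+\beta_1b^{(1)}$ and
\[
  z^{(l)}=\lambda_lz^{(l-1)}+\tfrac1{\sqrt n}W^{(l)}\phi_l(z^{(l-1)})+\beta_lb^{(l)},
  \qquad 2\le l\le L.
\]
The entries of $W^{(l)},b^{(l)}$ are independent standard normal variables,
$\beta_l,\lambda_l\ge0$ and $\lambda_L=0$. Each activation $\phi_l$ is locally
Lipschitz with polynomially bounded derivative, and layer $l$ has a learning
rate $\eta_l\ge0$. The \emph{NNGP kernel} $K_L$ and the \emph{NTK} $\Theta_L$
are defined by the usual infinite-width recursions \cite{JGH,Y1,Y2}:
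$K_1=\beta_1^2+\scp xy$, $\Theta_1=\eta_1K_1$ and
\begin{equation}\label{eq:recursion}
\begin{aligned}
  K_l&=\lambda_l^2K_{l-1}+\beta_l^2+\E[\phi_l(u)\phi_l(v)],\\
  \Theta_l&=\bigl(\lambda_l^2+\E[\phi_l'(u)\phi_l'(v)]\bigr)\Theta_{l-1}
     +\eta_l\bigl(\beta_l^2+\E[\phi_l(u)\phi_l(v)]\bigr).
\end{aligned}
\end{equation}
Here $(u,v)$ is centered Gaussian, and its covariance is the Gram matrix of
$K_{l-1}$ at $x,y$. A network is
\begin{itemize}[noitemsep]
  \item \emph{feed-forward} if all $\lambda_l$ vanish,
  \item \emph{parallel} if it is a finite sum of independent feed-forward
  networks. Its kernels are then the sums of theirs.
\end{itemize}
\end{definition}

The standard NTK has $\eta_l\equiv1$. The rates $(0,\dots,0,1)$ give
$\Theta_L=K_L$, so every NNGP kernel is also an NTK. As $\Theta_L$ is linear in
the rates, requiring them to be positive would not change any closure below.

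We call $K$ a \emph{limit} of a class of kernels if it lies in the pointwise
closure of that class. This means that on each finite data set the Gram matrix
of $K$ can be matched to any accuracy. Table~\ref{table} lists our answers.

\begin{table}[h]
\centering
\caption{Size of the set of limits inside $\PD$, when depth, activations, biases
and learning rates are free. Each entry holds both for the pointwise topology
and for uniform convergence on bounded sets.}\label{table}
\smallskip
\begin{tabular}{lll}
\toprule
Architecture & NNGP kernels & NTKs\\
\midrule
feed-forward & nowhere dense (Cor.~\ref{cor:generic}) & nowhere dense (Cor.~\ref{cor:generic})\\
residual & nowhere dense (Cor.~\ref{cor:generic}) & all of $\PD$ (Thm.~\ref{thm:dense})\\
parallel & all of $\PD$ (Thm.~\ref{thm:dense}) & all of $\PD$ (Thm.~\ref{thm:dense})\\
\bottomrule
\end{tabular}
\end{table}

None of these distinctions is visible on a single sphere. There, the duality
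between activations and power series of Daniely, Frostig and Singer \cite{DFS}
yields every kernel as an NNGP kernel. Simon, Anand and DeWeese \cite{SAD}, whose
work is the closest to ours, proved that one hidden layer also yields every
kernel as an NTK. Related results on the sphere show that depth \cite{BB,HS} and
skip connections \cite{BGGB} often leave the reproducing kernel Hilbert space
unchanged. Our density statements concern the set of all kernels of an
architecture. They differ from universality of a single kernel, which is studied
for residual networks in \cite{Hay}.

\paragraph*{Outline}
Section~\ref{sec:char} describes the limits of feed-forward NNGP kernels.
Section~\ref{sec:obstruction} contains the rank condition and the generic
impossibility result, and Section~\ref{sec:examples} tests concrete kernels.
Section~\ref{sec:dense} treats the architectures that reach all of $\PD$. The
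three theorems are proved in Appendix~\ref{sec:proofs}.

\section{Characterization of the limits of NNGP kernels}\label{sec:char}

A layer acts on inputs of different norms through dilations of one function, so
its Hermite coefficients at different radii are tied to each other. The next
definition drops this tie.

\begin{definition}[Branching kernel]\label{def:branching}
For $1\le l\le L$ and $n\ge0$ let $m,a_{l,n}\colon[0,\infty)\to\R$ be arbitrary
functions with $\sum_na_{l,n}(r)^2=1$ for all $l$ and $r$. Put
\[
  F_l^{r,s}(t):=\sum_{n=0}^\infty a_{l,n}(r)a_{l,n}(s)\,t^n,\qquad t\in[-1,1].
\]
A \emph{branching kernel} is a function of the form
\[
  K(x,y)=m(r)m(s)\,C(x,y),\qquad C(x,y)=F_L^{r,s}\circ\dots\circ F_1^{r,s}(\rho).
\]
\end{definition}

\begin{remark}[Interpretation]
On the sphere of radius $r$, the function $C$ is the generating function of a
Galton--Watson process with offspring laws $(a_{l,n}(r)^2)_n$. For network
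kernels this was observed by Liang and Tran-Bach \cite{LT}. Between two spheres,
the coefficient of $\rho^n$ is a sum of terms $\pm\sqrt{P_r(T)P_s(T)}$ over the
family trees $T$ with $n$ individuals in the last generation. Here $P_r,P_s$ are
the two laws of the tree, see Lemma~\ref{lem:trees}. So the kernel between two
spheres compares entire genealogies, while one sphere only records the final
population.
\end{remark}

\begin{theorem}[Limits of feed-forward NNGP kernels]\label{thm:char}
For a function $K\colon\ell^2\times\ell^2\to\R$ these statements are equivalent:
\begin{enumerate}[label=(\roman*),noitemsep]
  \item $K$ is a limit of NNGP kernels of feed-forward networks.
  \item $K$ is a limit of branching kernels.
\end{enumerate}
More precisely, every feed-forward NNGP kernel is a branching kernel. Conversely,
every branching kernel can be approximated by feed-forward NNGP kernels uniformly
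on any finite union of spheres about the origin.
\end{theorem}

Thus a deep network can imitate one that chooses its activations separately for
each input norm. In the proof, many almost linear layers move the norms to very
different scales and leave the correlations almost unchanged. A single activation
can then behave differently on each scale. Almost linear activations and the
resulting differential equations in depth are familiar from kernel shaping
\cite{DKS,LNR}. We use them to steer the norm.

\section{An obstruction at every depth}\label{sec:obstruction}

A radial kernel has \emph{rank at most one} if it equals $a(r)a(s)$ for some
function $a$, or equivalently if all its $2\times2$ Gram matrices are singular.
The coefficients of each $F_l$ have this property, but composition generally
destroys it. We now exhibit a dense class of kernels for which no depth can get
around it.

\begin{definition}[Prime type]
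A kernel $K\in\PD$ is of \emph{prime type} if there are a prime $q$ and a
function $a$ without zeros in $(0,\infty)$ such that
\[
  K(x,y)=\sum_{n=0}^{q-2}\alpha_n(r,s)\rho^n+a(r)a(s)\rho^q.
\]
\end{definition}

\begin{theorem}[Rank condition]\label{thm:rank}
For a kernel $K$ of prime type these statements are \textbf{equivalent}:
\begin{enumerate}[label=(\roman*),noitemsep]
  \item $K$ is a limit of NNGP kernels of feed-forward networks.
  \item $K$ is a limit of NTKs of feed-forward networks.
  \item For every $n\ge1$ the radial kernel $\alpha_n$ has rank at most one.
\end{enumerate}
For $K$ to be a limit of NNGP kernels of residual networks, it is
\textbf{necessary} that $\alpha_n$ has rank at most one for every $n\ge2$.
\end{theorem}

On a sphere, Simon, Anand and DeWeese \cite[Corollary~3.3]{SAD} used
indecomposable polynomials to show that some kernels can only be realized with
exactly one nonlinear layer. Our use of a prime degree starts from that idea.
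For limits it does not suffice, because an unbounded number of weakly nonlinear
layers may accumulate, and large learning rates may amplify very small terms.
The main step is Lemma~\ref{lem:stars}, which shows that the relevant trees
nevertheless branch at a single level. A comparison of two spheres then gives the
rank condition.

\begin{corollary}[A generic isotropic kernel is not a limit]\label{cor:generic}
Equip $\PD$ with the topology of pointwise convergence or of uniform convergence
on bounded sets. There is an open dense subset of $\PD$ that contains no limit of
feed-forward NNGP kernels, of feed-forward NTKs or of residual NNGP kernels.
\end{corollary}

\begin{proof}
The limits form a closed subset of $\PD$ in both topologies. It remains to
approximate a given $K\in\PD$ on a given ball by a kernel that is not a limit.
Choose $N\ge2$ large, then a prime $q\ge N+2$, and then $\delta>0$ small. By
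Theorem~\ref{thm:BS},
\[
  \sum_{n=0}^N\alpha_n(r,s)\rho^n+\delta(1+r^2s^2)\scp xy^2+\delta\scp xy^q
\]
lies in $\PD$ and is uniformly close to $K$ on the ball. It is of prime type. Its
coefficient $\alpha_2+\delta(r^2s^2+r^4s^4)$ has a nonsingular Gram matrix at any
two distinct positive radii, so Theorem~\ref{thm:rank} applies.
\end{proof}

\begin{remark}[Scope of the obstruction]
The proof of Theorem~\ref{thm:rank} only evaluates kernels on two concentric
circles. If the rank condition fails at the radii $r_1,r_2$, then there are
$\varepsilon>0$ and a finite subset of these circles on which every network in
question makes an error of at least $\varepsilon$. The obstruction is therefore
present in each input dimension $d\ge2$. For NNGP kernels the proof does not use
$\phi_l'$, and it covers all measurable, polynomially bounded activations.
\end{remark}

\section{Examples}\label{sec:examples}

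\begin{example}[Dot product and stationary kernels]
Both classical subclasses of $\PD$ consist of limits of feed-forward NNGP
kernels. A dot product kernel $\sum_nc_n\scp xy^n$ has $\alpha_n=c_nr^ns^n$, so
it is a branching kernel with $L=1$. So is
$k_\delta=\exp(-\delta\norm{x-y}^2/2)$, with
$a_{1,n}(r)=e^{-\delta r^2/2}(\sqrt\delta\,r)^n/\sqrt{n!}$. A stationary kernel
in $\PD$ equals $\int_{[0,\infty)}k_t\,d\mu(t)$ for a finite measure $\mu$
\cite{Sch38}. As $\delta\to0$, it is the limit of the branching kernels
$\sum_n\mu\bigl([n\delta,(n+1)\delta)\bigr)k_\delta^n$.
\end{example}

\begin{example}[Two kinds of neurons]
Without biases, one hidden layer with activation $z$ has the NNGP kernel
$\scp xy$. With activation $z^3$ it has the NNGP kernel
$9r^2s^2\scp xy+6\scp xy^3$. The sum
\[
  K(x,y)=\bigl(1+9\norm x^2\norm y^2\bigr)\scp xy+6\scp xy^3
\]
belongs to one hidden layer that contains both linear and cubic neurons. It is of
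prime type with $q=3$, and $\alpha_1=rs+9r^3s^3$ has rank two. Hence $K$ is not a
limit of NNGP kernels or NTKs of feed-forward networks, whatever their depths and
activations.

Mixing $z^3$ and $z^5$ in the same way gives $q=5$ and
$\alpha_3=6r^3s^3+600r^5s^5$. This kernel is not a limit of residual NNGP kernels
either.
\end{example}

\section{Application: Architectures that reach every isotropic kernel}\label{sec:dense}

The last example shows that the feed-forward limits are not closed under
addition. Once an architecture can add kernels, the tools behind
Theorem~\ref{thm:char} reach all of $\PD$.

\begin{theorem}[Approximation of all isotropic kernels]\label{thm:dense}
Let $K\in\PD$ and $R,\varepsilon>0$. Each of the following classes contains a
kernel $\tilde K$ with
\[
  \sup_{\norm x,\norm y\le R}|K(x,y)-\tilde K(x,y)|\le\varepsilon.
\]
\begin{enumerate}[label=(\roman*),noitemsep]
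  \item The NNGP kernels, and hence the NTKs, of \textbf{parallel} networks.
  \item The NTKs of \textbf{residual} networks with identity skip connections,
  that is with $\lambda_l=1$ for $2\le l<L$.
\end{enumerate}
\end{theorem}

In (ii), some residual branches are almost zero at initialization, as in
\cite{Fixup}, and have a large learning rate. Such a branch adds a term to the
NTK and hardly changes the signal that later layers receive. By
Corollary~\ref{cor:generic}, feed-forward networks cannot reproduce this effect,
although they have the same freedom in their activations and learning rates.

\begin{remark}[Limitations]
The depth, the activations and the learning rates in Theorem~\ref{thm:dense}
depend on $K$, $R$ and $\varepsilon$, and we give no bounds on them. The width is
sent to infinity first. For feed-forward NTKs we have identified the limits only
among the kernels of prime type.
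\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Known tools}

\begin{theorem}[{\cite[Theorem~2.2]{BS}}, real case with $d=\infty$]\label{thm:BS}
A function $K$ lies in $\PD$ if and only if it has an expansion
\eqref{eq:expansion} in which the $\alpha_n$ are continuous real positive
definite kernels, $\alpha_n(0,\cdot)=0$ for $n\ge1$, and $\sum_n\alpha_n(r,r)$
converges locally uniformly. The $\alpha_n$ are then unique, and $K$ is a
continuous function of $(r,s,\scp xy)$.
\end{theorem}

Since $2|\alpha_n(r,s)|\le\alpha_n(r,r)+\alpha_n(s,s)$, the series
\eqref{eq:expansion} converges uniformly on bounded sets.

Below, $\xi,\xi'$ are jointly Gaussian standard normal variables, and $\E_c$
indicates that their correlation is $c$. We write $L^2$ and $\norm\cdot_2$ for
the space and norm of the standard Gaussian measure, and $H_n$ for the
orthonormal Hermite polynomials. The set $\D:=C_c^\infty(\R\setminus\{0\})$ is
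dense in $L^2$. For $f=\sum f_nH_n$ and $g=\sum g_nH_n$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
  \E_c[f(\xi)g(\xi')]=\sum_{n\ge0}f_ng_nc^n,\qquad
  \E_c[f'(\xi)g'(\xi')]=\sum_{n\ge1}nf_ng_nc^{n-1}.
\end{equation}
The second identity holds for locally Lipschitz $f,g$ with polynomially bounded
derivatives. See e.g.\ \cite{DFS,SAD}.

\subsection{Proofs of the theorems}

\subsubsection{Section \ref{sec:char}: Limits of NNGP kernels}

The \emph{state} of a pair $x,y$ after layer $l$ is
\[
  (\sigma,\tau,\gamma,\theta)
  =\bigl(\sqrt{K_l(x,x)},\ \sqrt{K_l(y,y)},\ K_l(x,y),\ \Theta_l(x,y)\bigr).
\]
By \eqref{eq:recursion}, every layer after the first acts as a map on states.
Unless $\lambda$, $\beta$ and $\phi$ all vanish, it maps the locally compact space
\[
  \Sigma:=\{(\sigma,\tau,\gamma,\theta)\in(0,\infty)^2\times\R^2:|\gamma|\le\sigma\tau\}
\]
into itself. This map is continuous if $\phi$ is smooth. Call a continuous map
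$\Sigma\to\Sigma$ \emph{attainable} if on every compact set it is a uniform limit
of finite compositions of layers with smooth activations. By local compactness,
a composition of attainable maps is attainable.

If $\beta_1>0$, the first-layer states of all pairs from a bounded set lie in a
compact subset of $\Sigma$. For uniform approximation on bounded sets we may then
use attainable maps as if they were layers.

\begin{lemma}[Radial rescaling]\label{lem:rescale}
Let $h$ be a smooth increasing diffeomorphism of $(0,\infty)$. The map
\[
  R_h(\sigma,\tau,\gamma,\theta):=\Bigl(h(\sigma),\ h(\tau),\
  \tfrac{h(\sigma)h(\tau)}{\sigma\tau}\gamma,\ \tfrac{h(\sigma)h(\tau)}{\sigma\tau}\theta\Bigr)
\]
is attainable by layers with $\lambda=\beta=\eta=0$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $h_t:=(1-t)\,\mathrm{id}+th$, which is again an increasing
diffeomorphism. Define the smooth function $f_t(\sigma)$ by
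$\partial_th_t=h_t\cdot f_t(h_t)$. Then $X(t):=R_{h_t}(X_0)$ solves
$\dot X=V_t(X)$ with
\[
  V_t(\sigma,\tau,\gamma,\theta)=\bigl(\sigma f_t(\sigma),\ \tau f_t(\tau),\
  \gamma(f_t(\sigma)+f_t(\tau)),\ \theta(f_t(\sigma)+f_t(\tau))\bigr).
\]
Let $X_0$ range over a compact subset of $\Sigma$. Choose a compact box
$B\subset(0,\infty)^2\times\R^2$ that contains a neighborhood of all these
trajectories, and let $\Lambda$ be a Lipschitz constant of $V$ on $[0,1]\times B$.

Given $\delta>0$, choose a polynomial $p_t(\sigma)$ in $t$ and $\sigma^2$ with
$|p_t-f_t|\le\delta$ on the relevant range. The function
$\psi(z)=z^{2j+1}/(2j+1)!!$ has $\E\psi'(\sigma\xi)=\sigma^{2j}$. By linearity
there is a polynomial $\psi_t(z)$ in $t$ and $z$ with
$\E\psi_t'(\sigma\xi)=p_t(\sigma)$. Take the activation
$\phi(z)=z+\varepsilon\psi_t(z)$. Gaussian integration by parts gives
$\E[\psi_t(u)v]=\gamma\,p_t(\sigma)$, and so
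\begin{align*}
  \E[\phi(u)\phi(v)]&=\gamma\bigl(1+\varepsilon p_t(\sigma)+\varepsilon p_t(\tau)\bigr)+O(\varepsilon^2),\\
  \E[\phi'(u)\phi'(v)]&=1+\varepsilon p_t(\sigma)+\varepsilon p_t(\tau)+O(\varepsilon^2).
\end{align*}
The case $u=v$ of the first line shows that $\sigma$ becomes
$\sigma(1+\varepsilon p_t(\sigma))+O(\varepsilon^2)$, and likewise for $\tau$.
On $B\cap\Sigma$ the layer therefore differs from $X\mapsto X+\varepsilon V_t(X)$
by at most $\varepsilon(c\delta+c_\delta\varepsilon)$, where $c$ does not depend
on $\delta$.

Let $1/\varepsilon$ be an integer and compose these layers for
$t=0,\varepsilon,\dots,1-\varepsilon$. This is a perturbed Euler scheme. While the
iterates $X_j$ stay in $B$, the errors $e_j=|X_j-X(j\varepsilon)|$ satisfy
\[
  e_{j+1}\le(1+\Lambda\varepsilon)e_j+\varepsilon(c\delta+c_\delta'\varepsilon),
  \qquad\text{hence}\qquad e_j\le e^\Lambda(c\delta+c_\delta'\varepsilon).
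\]
Choose first $\delta$ and then $\varepsilon$ small. The iterates then never leave
$B$, and the last one is uniformly close to $X(1)=R_h(X_0)$.
\end{proof}

\begin{lemma}[Separation of scales]\label{lem:scales}
Let $I_1,\dots,I_J\subset(0,\infty)$ be disjoint compact intervals, possibly
points. Let $\chi_1,\dots,\chi_J\in\D$ and $\delta>0$. There are a smooth
increasing diffeomorphism $h$ of $(0,\infty)$ and $\chi\in\D$ such that
$\norm\chi_\infty\le\max_j\norm{\chi_j}_\infty$ and
\[
  \norm{\chi(h(\sigma)\,\cdot)-\chi_j}_2<\delta\qquad\text{for all }j\text{ and }\sigma\in I_j.
\]
\end{lemma}

\begin{proof}
Number the intervals from left to right and set $\chi(z):=\sum_j\chi_j(z/S^j)$.
For large $S$ the summands have disjoint supports, which gives the bound on
$\norm\chi_\infty$. As $S\to\infty$ we have $\chi(S^jz)\to\chi_j(z)$ for every
$z$. By dominated convergence we can fix $S>1$ with
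$\norm{\chi(S^j\,\cdot)-\chi_j}_2<\delta$ for all $j$. This inequality persists
when $S^j$ is replaced by any point of a small interval around it. Choose $h$ so
that it maps each $I_j$ into the corresponding interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
\textbf{NNGP kernels are branching kernels.}
Let $K=m(r)m(s)C$ be a branching kernel, so that $|C|\le1$ and $C(x,x)=1$. If
$(c_n(r))_n$ is square summable for every $r$, then
\begin{equation}\label{eq:closure}
  \sum_nc_n(r)c_n(s)\,C^n\quad\text{is again a branching kernel.}
\end{equation}
Indeed, write $(c_n(r))_n$ as a scalar times a unit vector. In particular
$c(r)c(s)+K$ is a branching kernel for every function $c$, which accounts for
biases. By \eqref{eq:mehler}, an activation $\phi$ turns $K$ into
\eqref{eq:closure} with $c_n(r)=\E[\phi(m(r)\xi)H_n(\xi)]$. The claim follows by
induction from $\scp xy=rs\rho$.

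\textbf{Branching kernels are limits.}
Fix a branching kernel and distinct radii $r_1,\dots,r_J\ge0$. Put
$C_l:=F_l^{r,s}\circ\dots\circ F_1^{r,s}(\rho)$ and $C_0:=\rho$. We build networks
from a first layer with $\beta_1>0$, smooth feed-forward layers and maps $R_h$.
This is permitted by Lemma~\ref{lem:rescale}. We claim that for each $l$ there
are such networks with two properties:
\begin{itemize}[noitemsep]
  \item the standard deviations $\sigma_1,\dots,\sigma_J$ on the $J$ spheres are
  positive and distinct,
  \item the correlation $c=\gamma/(\sigma\tau)$ is arbitrarily close to $C_l$,
  uniformly on the union of the spheres.
\end{itemize}

For $l=0$ take the first layer with small $\beta_1>0$. For the step from $l-1$ to
$l$ consider the unit vectors $\psi_j:=\sum_na_{l,n}(r_j)H_n$, and choose
$\chi_j\in\D$ with $\norm{\chi_j-j\psi_j}_2<\delta$. Apply
Lemma~\ref{lem:scales} with $I_j=\{\sigma_j\}$. Append $R_h$, which preserves $c$,
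and then a layer with activation $\chi$ and no bias. Between the spheres $i$ and
$j$ the new NNGP kernel is
\[
  \E_c\bigl[\chi(h(\sigma_i)\xi)\,\chi(h(\sigma_j)\xi')\bigr]
  =ij\,F_l^{r_i,r_j}(c)+O(J\delta),
\]
by \eqref{eq:mehler} and the Cauchy--Schwarz inequality. The new standard
deviations are within $2\delta$ of $1,\dots,J$, so they are positive and
distinct for small $\delta$. Since $F_l^{r_i,r_j}$ is uniformly continuous on
$[-1,1]$, the new correlation is close to $C_l$. This proves the claim.

Finally, repeat the step once more with the function $z\mapsto m(r_j)z$ in place
of $j\psi_j$. The result approximates $m(r)m(s)C_L$.
\end{proof}

\subsubsection{Section \ref{sec:obstruction}: The rank condition}

Let $\T_0$ consist of a single vertex, of level $0$. A tree in $\T_l$ is a root
of level $l$ together with a finite, possibly empty, ordered list of subtrees
from $\T_{l-1}$. Vertices of level $0$ are called \emph{tips}. The tips of a
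vertex are those in its subtree. We write
\[
  Z_l=\text{number of vertices of level }l,\qquad N=Z_0,\qquad
  w=\sum_{l}\eta_lZ_l\quad(\eta_0:=0).
\]
A \emph{Galton--Watson law} on $\T_L$ gives independent numbers of children to
the vertices of positive level, with a distribution that depends only on the
level. The entrywise product of matrices is denoted by $\odot$.

\begin{lemma}[Tree expansion]\label{lem:trees}
Let $r_1,r_2>0$. Let $\tilde K$ be the NTK of a feed-forward network, or the NNGP
kernel of a residual network. In the second case put $\eta:=(0,\dots,0,1)$.
Assume that the standard deviations $\sigma_l(i)$ of all layers on the spheres of
radius $r_i$ are positive. Then there are positive semidefinite $2\times2$
matrices $A_{l,n}$ such that, for $\norm x=r_i$ and $\norm y=r_j$,
\[
  \tilde K(x,y)=\sum_{T\in\T_L}M(T)_{ij}\,\rho^{N(T)},\qquad
  M(T)_{ij}:=\sigma_L(i)\sigma_L(j)\,w(T)\,A(T)_{ij}.
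\]
Here $A(T)$ is the entrywise product that has one factor $A_{l,n}$ for each
vertex of level $l\ge1$ with $n$ children. The series converges absolutely, and
$T\mapsto A(T)_{ii}$ is a Galton--Watson law. The matrix $A_{l,n}$ has rank at
most one if $n\ge2$. For feed-forward networks this also holds if $n=1$.
\end{lemma}

\begin{proof}
Put $\phi_1(z):=z$, $\lambda_1:=0$ and $\sigma_0(i):=r_i$. With
$c_{l,n}(i):=\E[\phi_l(\sigma_{l-1}(i)\xi)H_n(\xi)]$ define
\[
  (A_{l,n})_{ij}:=\frac{c_{l,n}(i)c_{l,n}(j)+\beta_l^2\,\mathbf 1_{n=0}
  +\lambda_l^2\sigma_{l-1}(i)\sigma_{l-1}(j)\,\mathbf 1_{n=1}}{\sigma_l(i)\sigma_l(j)}.
\]
These matrices are positive semidefinite and have the stated ranks. Moreover
$\sum_n(A_{l,n})_{ii}=1$, so the diagonal entries are offspring distributions.

Fix $i,j$, and let $C_l$ and $\hat\Theta_l$ be $K_l$ and $\Theta_l$ divided by
$\sigma_l(i)\sigma_l(j)$. Put $C_0=\rho$ and $\hat\Theta_0=0$. Then
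\eqref{eq:recursion} and \eqref{eq:mehler} give
\[
  C_l=\sum_n(A_{l,n})_{ij}\,C_{l-1}^n,\qquad
  \hat\Theta_l=\eta_lC_l+\sum_nn\,(A_{l,n})_{ij}\,C_{l-1}^{n-1}\,\hat\Theta_{l-1},
\]
the second identity for feed-forward networks. A tree $T\in\T_l$ with subtrees
$T_1,\dots,T_n$ has $w(T)=\eta_l+w(T_1)+\dots+w(T_n)$. Multiplying out, induction
yields
\[
  C_l=\sum_{T\in\T_l}A(T)_{ij}\rho^{N(T)},\qquad
  \hat\Theta_l=\sum_{T\in\T_l}w(T)A(T)_{ij}\rho^{N(T)}.
\]
For $i=j$ and $\rho=1$ all terms are nonnegative and the sums are finite. Since
$2|A(T)_{12}|\le A(T)_{11}+A(T)_{22}$, all the series converge absolutely. In the
NNGP case $w\equiv1$ on $\T_L$, so the first expansion is the claim.
\end{proof}

Let $J_l$ be the number of vertices of level $l$ that have at least one tip. Thus
$N=J_0\ge J_1\ge\dots\ge J_L$ and $J_L\le1$. We call a tree a \emph{$k$-star} if
$J_k=1$ and every child of the one vertex counted by $J_k$ has exactly one tip.
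A $k$-star with $N\ge2$ determines $k$, because $J_{k-1}=N>1=J_k$.

\begin{lemma}[Branching at a single level]\label{lem:stars}
Let $q$ be prime. Consider a sequence of measures $Q=wP$, where $P$ is a
Galton--Watson law on $\T_L$, and where $L$, $P$ and the $\eta_l\ge0$ may all
vary along the sequence. Assume that the total masses are bounded and that
\[
  \liminf Q(N=q)>0,\qquad Q(N=q-1)+Q(N>q)\to0.
\]
Then along a subsequence there are levels $k$, which may also vary, such that
\[
  Q(N\ge1\text{ and the tree is not a $k$-star})\to0.
\]
\end{lemma}

\begin{proof}
We may assume $Q(N=q)>0$. Let $k$ be the smallest level with
$Q(N=q,\,J_k<q)\ge\frac12Q(N=q)$. It exists because $J_L\le1$, and $k\ge1$
because $J_0=N$. With $l:=k-1$ we have
\begin{equation}\label{eq:median}
  \liminf Q(N=q,\ J_l=q)>0,\qquad \liminf Q(N=q,\ J_k<q)>0.
\end{equation}

Let $P_l$ be the law under $P$ of the subtree of a vertex of level $l$, and
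$\E^l$ its expectation. Put $p_0:=P_l(N=0)$, $p_1:=P_l(N=1)$ and
$\omega:=\sum_{j<l}\eta_jZ_j$. The weight $w$ equals $\sum_{j\ge l}\eta_jZ_j$
plus the sum of $\omega$ over all subtrees rooted at level $l$. Conditioning on
the part of the tree at levels $\ge l$ therefore gives the following
decomposition, in the spirit of the size-biased trees of \cite{LPP}.
\begin{itemize}
\item[$(\ast)$] $Q$ is a nonnegative combination of probability measures under
which $Z_l$ is constant and the subtrees rooted at level $l$ are independent.
These subtrees have law $P_l$ (\emph{ordinary} subtrees), with at most one
\emph{exception}, which has law $P_l^*:=\omega P_l/\E^l\omega$.
\end{itemize}
Here $\E^l\omega<\infty$ because $Q$ is finite and $P(Z_l\ge1)>0$. If
$\E^l\omega=0$, no exception occurs.

\textbf{Step 1: $p_1\to1$.}
Fix a component of $(\ast)$ and condition on the exceptional subtree. Let $e$ be
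its number of tips, with $e=0$ if it is absent. Let $z$ be the number of ordinary
subtrees. With probability
\[
  \pi_i:=\binom zi p_1^ip_0^{z-i},
\]
exactly $i$ of them have one tip and the others have none. If the event
$\{N=J_l=q\}$ has positive probability, then $e\le1$, and its probability is
$\pi_j$ with $1\le j:=q-e\le z$. We claim that the event
$\mathcal B:=\{N=q-1\}\cup\{N>q\}$ has probability at least $(1-p_1)\pi_j$.

If $z>j$, then
\[
  \pi_{j-1}\pi_{j+1}=\pi_j^2\,\frac{j}{j+1}\,\frac{z-j}{z-j+1}\ge\frac{\pi_j^2}4,
\]
so $\mathcal B$ has probability at least $\pi_{j-1}+\pi_{j+1}\ge\pi_j$. If $z=j$,
then $\mathcal B$ occurs whenever exactly $j-1$ of the ordinary subtrees have
exactly one tip. This has probability $jp_1^{j-1}(1-p_1)\ge(1-p_1)\pi_j$. The
claim follows. Summing over all components and conditionings gives
\[
  (1-p_1)\,Q(N=J_l=q)\le Q(\mathcal B)\to0,
\]
and \eqref{eq:median} yields $p_1\to1$.

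\textbf{Step 2: Every vertex of level $l$ has exactly one tip.}
Call this event $\mathcal E$. We show that $Q(\mathcal E^c)\to0$, and may assume
$p_1>\frac12$. For $j\le l$ let $s_j$ be the probability under $P$ that a vertex
of level $j$ has a tip. A tree with one tip has $J_j=1$, hence
\[
  p_1\le\sup_{z\ge1}zs_j(1-s_j)^{z-1}.
\]
The terms with $z\ge2$ are at most $(1-1/z)^{z-1}\le\frac12$. So $s_j>\frac12$
for all $j\le l$.

Let $t(z)$ be the probability that a $\mathrm{Bin}(z,\frac12)$ variable is at
most $q$. It decays exponentially, so $c^2:=\sup_zz^2t(z)$ is finite. From
$P_l(N\le q\mid Z_j=z)\le t(z)$ we get $\E^l[Z_j^2;\,N\le q]\le c^2$. By the
Cauchy--Schwarz inequality,
\[
  \E^l[Z_j;\,N\le q,\ N\ne1]\le c\sqrt{1-p_1},\qquad\text{while}\qquad\E^lZ_j\ge p_1.
\]
Multiplying by $\eta_j$ and summing over $j<l$ gives
\[
  P_l^*(N\le q,\ N\ne1)\le c\sqrt{1-p_1}/p_1\to0.
\]
Next consider $z$ ordinary subtrees. The probability that they have at most $q$
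tips in total, but do not all have exactly one, is at most
$\min\{z(1-p_1),t(z)\}$. This tends to $0$ uniformly in $z$. By $(\ast)$ and the
bound on the total mass, $Q(\mathcal E^c,\,N\le q)\to0$. As $Q(N>q)\to0$, the
step is complete.

\textbf{Step 3: At most one vertex of level $k$ has children.}
Let $Y$ be the number of vertices of level $k$ with at least one child. On
$\mathcal E$ we have $Z_l=N$ and $Y=J_k$. By Step~2 and \eqref{eq:median},
\begin{equation}\label{eq:top}
  Q(Z_l>q)\to0,\qquad\liminf Q(Z_l=q,\ Y<q)>0.
\end{equation}
Now consider only events that depend on the levels $\ge l$. On these, $Q$ has the
$P$-density $\sum_{j\ge k}\eta_jZ_j+\kappa Z_l$, where
$\kappa:=\eta_l+\E^l\omega$. Let $Q'$ have the density
$\sum_{j\ge k}\eta_jZ_j+\kappa Y$ instead. Then $Q'\le Q$, and $Q\le qQ'$ on
$\{Z_l\le q\}$. So \eqref{eq:top} holds for $Q'$ as well.

Let $g$ be the offspring distribution of level $k$, conditioned to be positive.
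The density of $Q'$ depends only on the levels $\ge k$ and on $Y$. Hence
\[
  Q'(Y=y,\ Z_l=n)=c_y\,g^{*y}(n),\qquad c_y:=Q'(Y=y),
\]
where $g^{*y}$ is the $y$-fold convolution. Pass to a subsequence along which
$c_y\to\bar c_y$ and $g(n)\to\bar g(n)$ for all $y$ and $n$. By \eqref{eq:top},
\begin{equation}\label{eq:vanish}
  \bar c_y\,\bar g^{*y}(n)=0\qquad\text{for all }y\text{ and all }n>q,
\end{equation}
and there is some $y_0$ with $1\le y_0<q$ and $\bar c_{y_0}\,\bar g^{*y_0}(q)>0$.
By \eqref{eq:vanish}, every $n$ in the support of $\bar g$ satisfies $y_0n\le q$.
But $q$ is a sum of $y_0$ such numbers, so these all equal $q/y_0$. Since $q$ is
prime, $y_0=1$ and $\bar g(q)>0$. Now \eqref{eq:vanish} with $n=yq$ shows
$\bar c_y=0$ for all $y\ge2$. Therefore
\[
  Q(Y\ge2)\le Q(Z_l>q)+q\sum_{y=2}^qc_y\to0.
\]
A tree in $\mathcal E$ with $N\ge1$ and $Y\le1$ is a $k$-star, which proves the
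lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
\textbf{(iii) $\Rightarrow$ (i):}
By \eqref{eq:closure}, $\sum_{n\ge1}\alpha_n\rho^n$ is a branching kernel. On a
finite set of radii, $\alpha_0$ is a finite sum of terms $c(r)c(s)$, and
\eqref{eq:closure} allows us to add these one at a time. So on every finite union
of spheres $K$ agrees with a branching kernel, and Theorem~\ref{thm:char} applies.

\textbf{(i) $\Rightarrow$ (ii):} Every NNGP kernel is an NTK.

\textbf{(ii) $\Rightarrow$ (iii), and the residual case:}
Fix $r_1,r_2>0$ and orthonormal vectors $e_1,e_2$. There is a sequence of kernels
$\tilde K$ of the given class that converges to $K$ at the countably many pairs
\[
  x=r_ie_1,\qquad y=r_j\bigl(\rho e_1+\sqrt{1-\rho^2}\,e_2\bigr),\qquad
  i,j\in\{1,2\},\ \rho\in\mathbb Q\cap[-1,1].
\]
Suppose a network has $K_l(x,x)=0$ for some $x\ne0$, with $l$ minimal. Then
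$\lambda_l=\beta_l=0$ and $\phi_l=0$ almost everywhere, so its kernels are
constant away from the origin. As $K$ is not constant in $\rho$, this happens
only finitely often. We may therefore apply Lemma~\ref{lem:trees}. Put
$Q_i(T):=M(T)_{ii}$.

The total mass of $Q_i$ is $\tilde K(r_ie_1,r_ie_1)$, which converges to
$\sum_{n\le q}\alpha_n(r_i,r_i)$. The power series of Lemma~\ref{lem:trees} are
thus uniformly bounded on the complex unit disc. By Vitali's theorem their
coefficients converge:
\begin{equation}\label{eq:coefficients}
  \sum_{N(T)=n}M(T)\to\bigl[\alpha_n(r_i,r_j)\bigr]_{i,j=1,2}\qquad\text{for every }n.
\end{equation}
Comparing with the total mass shows $Q_i(N>q)\to0$. Also $Q_i(N=q-1)\to0$ and
$Q_i(N=q)\to a(r_i)^2>0$. We absorb $\sigma_L(i)^2$ into the rates and apply
Lemma~\ref{lem:stars} to $Q_1$ and then to $Q_2$. Along a subsequence this gives
levels $k_1$ and $k_2$.

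\emph{The two levels agree.}
For every set $\mathcal S$ of trees, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  \sum_{T\in\mathcal S}|M(T)_{12}|\le\sqrt{Q_1(\mathcal S)\,Q_2(\mathcal S)}.
\end{equation}
If $k_1\ne k_2$, a tree with $q$ tips cannot be both a $k_1$-star and a
$k_2$-star. If this happened infinitely often, \eqref{eq:coefficients} and
\eqref{eq:cs} would give $a(r_1)a(r_2)=0$, a contradiction. So eventually
$k_1=k_2=:k$. By \eqref{eq:coefficients} and \eqref{eq:cs} again,
\[
  S_n:=\sum_{\text{$k$-stars $T$ with $n$ tips}}M(T)\ \to\ \bigl[\alpha_n(r_i,r_j)\bigr]_{i,j=1,2}
  \qquad\text{for every }n\ge1.
\]

\emph{Stars factorize.}
Let $v$ be the vertex of level $k$ that carries the tips of a $k$-star. Deleting
everything below $v$ leaves a tree without tips and with a marked vertex of level
$k$, which we call the \emph{context}. A $k$-star with $n$ tips corresponds
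bijectively to a context together with $n$ trees from $\T_{k-1}$, each with one
tip. Under this bijection $w$ is additive and $A$ is multiplicative. Summing gives
\begin{equation}\label{eq:factor}
  S_n=A_{k,n}\odot D^{\odot(n-1)}\odot X_n,\qquad X_n:=U'\odot D+n\,U\odot D'.
\end{equation}
Here $D$ and $D'$ are the sums of $A$ and $wA$ over the trees in $\T_{k-1}$ with
one tip. Likewise $U$ and $U'$ are the sums of $A$ and $wA$ over all contexts,
where in $A$ the factor of $v$ is replaced by $[\sigma_L(i)\sigma_L(j)]_{i,j}$.
These four matrices are positive semidefinite and do not depend on $n$. They are
eventually finite, because $S_q$ then has a finite, positive diagonal and
$A(\cdot)_{ii}$ is a probability measure.

\emph{Conclusion.}
For a positive semidefinite $2\times2$ matrix $X$ with positive diagonal let
\[
  \cor X:=\frac{X_{12}^2}{X_{11}X_{22}}=1-\frac{\det X}{X_{11}X_{22}}\in[0,1].
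\]
This quantity is multiplicative under $\odot$. Since $\alpha_q=a(r)a(s)$, we have
$\cor S_q\to1$. By \eqref{eq:factor} and $q\ge2$, both $\cor D\to1$ and
$\cor X_q\to1$. For $1\le n\le q$ we have $\frac1qX_q\preceq X_n\preceq X_q$ in
the semidefinite order. The determinant and the diagonal entries are monotone in
this order, so
\[
  1-\cor X_n\le q^2(1-\cor X_q)\to0.
\]
Let $1\le n\le q$, with $n\ge2$ in the residual case, so that $A_{k,n}$ has rank
at most one. If $\alpha_n(r_1,r_1)\alpha_n(r_2,r_2)>0$, then eventually
$\cor A_{k,n}=1$, and \eqref{eq:factor} gives $\cor S_n\to1$. Thus
$[\alpha_n(r_i,r_j)]_{i,j}$ is singular. It is also singular if a diagonal entry
vanishes. As $r_1,r_2>0$ were arbitrary and $\alpha_n(0,\cdot)=0$, the kernel
$\alpha_n$ has rank at most one.
\end{proof}

\subsubsection{Section \ref{sec:dense}: Parallel and residual networks}

Lemma~\ref{lem:scales} gives no approximation in the gaps between the intervals.
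We obtain uniform estimates by averaging over different positions of the gaps.

\begin{lemma}[Averaging]\label{lem:average}
Let $I\subset(0,\infty)$ be a compact interval, $a\in C(I)$, $\zeta\in\D$ and
$\varepsilon>0$. There are smooth increasing diffeomorphisms $h_1,\dots,h_m$ of
$(0,\infty)$ and $\chi_1,\dots,\chi_m\in\D$ such that
\[
  \Bigl|\frac1m\sum_{i=1}^m\E_c\bigl[(\xi\xi')^e\chi_i(h_i(\sigma)\xi)\,\chi_i(h_i(\tau)\xi')\bigr]
  -a(\sigma)a(\tau)\,\E_c\bigl[(\xi\xi')^e\zeta(\xi)\zeta(\xi')\bigr]\Bigr|\le\varepsilon
\]
for all $\sigma,\tau\in I$, $c\in[-1,1]$ and $e\in\{0,1\}$.
\end{lemma}

\begin{proof}
Let $\delta>0$ and $B:=\norm a_\infty\norm\zeta_\infty$. Take $m$ disjoint fine
finite grids in $I$ and thicken them to disjoint open sets $O_1,\dots,O_m$. We
can arrange that each $I\setminus O_i$ is a finite union of disjoint compact
intervals, on each of which $a$ oscillates by at most $\delta$. Assign to each
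such interval the function $a(\sigma_0)\zeta$, for some point $\sigma_0$ in it.
Lemma~\ref{lem:scales} then gives $h_i$ and $\chi_i$ with
$\norm{\chi_i}_\infty\le B$ and
\[
  \Delta_i(\sigma):=\norm{\chi_i(h_i(\sigma)\,\cdot)-a(\sigma)\zeta}_2
  \le\delta(1+\norm\zeta_\infty)\qquad\text{for }\sigma\in I\setminus O_i.
\]
Each $\sigma$ lies in at most one $O_i$, and always $\Delta_i(\sigma)\le2B$. Since
$\E_c[(\xi\xi')^2]\le3$, the Cauchy--Schwarz inequality bounds the difference in
the lemma by
\[
  \frac{\sqrt3B}m\sum_{i=1}^m\bigl(\Delta_i(\sigma)+\Delta_i(\tau)\bigr)
  \le2\sqrt3B\Bigl(\delta(1+\norm\zeta_\infty)+\frac{2B}m\Bigr).
\]
This is at most $\varepsilon$ for small $\delta$ and large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
\textbf{Reduction.}
For $\beta>0$ let $\tilde x:=(\beta,x)\in\R\oplus\ell^2\simeq\ell^2$. By the
continuity statement in Theorem~\ref{thm:BS}, $K(\tilde x,\tilde y)\to K(x,y)$
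uniformly on the ball of radius $R$ as $\beta\to0$. Fix a small $\beta$ and take
a first layer with $\beta_1=\beta$ and $\eta_1=0$. Its state is
$(\norm{\tilde x},\norm{\tilde y},\scp{\tilde x}{\tilde y},0)$. Hence
\[
  K(\tilde x,\tilde y)=\sum_n\alpha_n(\sigma,\tau)\,c^n,\qquad
  c=\frac\gamma{\sigma\tau},\qquad\sigma,\tau\in I:=\bigl[\beta,\sqrt{\beta^2+R^2}\bigr].
\]
We make three uniform approximations. First we truncate the series. Then we use
Mercer's theorem to replace each $\alpha_n$ on $I^2$ by a finite sum of terms
$a(\sigma)a(\tau)$. Finally we replace $H_n$ in $c^n=\E_c[H_n(\xi)H_n(\xi')]$ by
a function in $\D$ that is close to it in $L^2$. It now suffices to approximate
finite sums of kernels
\begin{equation}\label{eq:elementary}
  a(\sigma)a(\tau)\,\E_c[\zeta(\xi)\zeta(\xi')],\qquad a\in C(I),\ \zeta\in\D.
\end{equation}

\textbf{(i):}
Apply Lemma~\ref{lem:average} with $e=0$. Let the $i$-th feed-forward network
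consist of the first layer, the map $R_{h_i}$ from Lemma~\ref{lem:rescale}, and
an output layer with activation $\chi_i/\sqrt m$ and no bias. The sum of these
$m$ NNGP kernels approximates \eqref{eq:elementary}. A finite sum of parallel
networks is again parallel, which proves (i).

\textbf{(ii):}
For $\chi\in\D$ consider the layer with $\lambda=1$, no bias, activation
$z\mapsto\delta z\chi(z)$ and learning rate $1/(m\delta^2)$. By
\eqref{eq:recursion}, as $\delta\to0$ it converges uniformly on compact sets to
\[
  \Psi_\chi(\sigma,\tau,\gamma,\theta):=\Bigl(\sigma,\ \tau,\ \gamma,\
  \theta+\frac{\sigma\tau}m\,\E_c\bigl[\xi\xi'\chi(\sigma\xi)\chi(\tau\xi')\bigr]\Bigr).
\]
Hence $R_{h^{-1}}\circ\Psi_\chi\circ R_h$ is attainable. This map leaves
$\sigma,\tau,\gamma$ unchanged and adds
\[
  \frac{\sigma\tau}m\,\E_c\bigl[\xi\xi'\chi(h(\sigma)\xi)\,\chi(h(\tau)\xi')\bigr]
\]
to $\theta$. Apply Lemma~\ref{lem:average} with $e=1$ to the functions
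$a(\sigma)/\sigma$ and $\zeta(z)/z$, and compose the $m$ resulting maps. The
composition fixes $\sigma,\tau,\gamma$ and adds a uniform approximation of
\eqref{eq:elementary} to $\theta$. Do this for each of the finitely many summands,
and end with an output layer with $\phi_L(z)=z$ and $\beta_L=\eta_L=0$. We obtain
a residual network with smooth activations whose NTK is as close to $K$ as we wish.

It remains to normalize the skip connections. The layer maps depend continuously
on $\lambda_l$, uniformly on compact subsets of $\Sigma$. So we may assume
$\lambda_l>0$ for $2\le l<L$. Put $\Lambda_1:=\Lambda_L:=1$ and
$\Lambda_l:=\lambda_2\cdots\lambda_l$ for $2\le l<L$. The variables
$z^{(l)}/\Lambda_l$ form a network with identity skip connections, activations
$\phi_l(\Lambda_{l-1}\,\cdot)/\Lambda_l$ and bias factors $\beta_l/\Lambda_l$.
Its output is the same function of the same parameters, so it has the same NTK.
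\end{proof}

\end{document}
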